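# Certifiable Mandates in Portfolio Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned portfolio policy can be certified as a mean–variance equilibrium using one-period residuals and a critic that stores one number per regime. We determine which other investment objectives can be audited in this way. The critic may depend on the whole market in any manner. Only the residuals must be local in time and regular in the critic. Among continuous, concave, cash-additive, law-invariant objectives, a Lipschitz certificate with a scalar critic exists exactly for a two-parameter family, consisting of mean–variance and the mean–entropic criteria. This family has monotone members, and the certificate of Tavakoli et al. extends to all of it with an unchanged, optimal constant. Larger critics obey a dichotomy. An explicit class built from exponential polynomials has certificates whose size does not depend on the horizon, while every other objective needs size at least linear in the horizon. Every coherent risk measure except the mean lies in the second class. Entropic value-at-risk attains the linear order. Conditional value-at-risk has no certificate of finite size, even over two dates.

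**Keywords:** financial reinforcement learning, equilibrium, residual certificates, risk measures, model validation

## 1 Introduction

A validator who certifies a trading policy needs evidence about the decisions that follow the one under review. A critic supplies that evidence. It is useful when it is small and can be checked one period at a time.

Tavakoli et al. [18], Theorem 1, give such a check for terminal mean–variance equilibrium. Their critic records only the expected remaining gain. The variance of that gain is never needed, although the mandate penalises it. Their audit takes the mandate as given, but mean–variance preferences can reject a nonnegative payoff, and many mandates are written in terms of tail risk. We ask which mandates can replace mean–variance without losing the certificate.

Failure of one particular critic would not settle this question, since another might store different information, including information about earlier dates. We therefore treat the critic as an arbitrary list of numbers submitted by the learner. The validator must bound every deviation gain by one-period residuals, and these residuals must be able to vanish at an equilibrium. This requirement is enough to determine the functional form of the mandate.

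**Contributions.** We prove: (i) a classification of the mandates with a scalar Lipschitz certificate, and a sharp certificate for all of them; (ii) a classification of the mandates whose critic size stays bounded as the horizon grows, with a linear lower bound for all others; and (iii) that the mean is the only coherent mandate of bounded size, with examples of linear and of infinite size.

**Roadmap.** Section 3 defines mandates and certificates. Section 4 constructs the scalar certificate, and Section 5 proves the general lower bound. Section 6 derives the classifications, which Section 7 interprets. Sections 8–10 contain the remaining proofs.

## 2 Related work

**Equilibrium and certification.** The dependence of mean–variance equilibrium on expected future gains appears in Basak and Chabakauri [3] and Czichowsky [8], Lemma 3.2. Tavakoli et al. [18], Eq. (13), turn it into a residual bound by completing a square. Theorem 1 below retains their span recursion and replaces the quadratic calculation by a concavity argument. We know of no earlier converse, or lower bound on critic size, for equilibrium certificates.

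**Objectives compatible with dynamic programming.** Time consistency singles out entropic criteria [12]; Beiglböck et al. [4] give a recent finite-horizon treatment. Marthe et al. [13], Theorem 2, reach the same family through exact planning. Rowland et al. [17], Theorem 4.3, classify expectation statistics that satisfy a closed Bellman recursion. Cho et al. [7], Section 4, treat nonlinear statistics under an unbiasedness condition.

We take from [17] the idea of reducing to a translation-invariant function space. Our hypotheses are different: the critic need not be a statistic of future gains, satisfy a recursion or determine the objective value. The resulting scalar family includes time-inconsistent criteria. Those criteria are not themselves new. Mixtures of entropic certainty equivalents are characterised by Mu et al. [15], and Bell [5] obtains linear-plus-exponential utility from another axiom.

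**Proof techniques.** Bounding the dimension of a verifiable message by splicing two instances goes back to Mount and Reiter [14] and Hurwicz [11]. It also underlies lower bounds for locally checkable proofs [9]. Lemma 2(a) is a case of Carlier's strengthened Fenchel–Young inequality [6], and Lemma 3 is a version of Nöbeling's projection theorem [16]. We include proofs of both. Entropic value-at-risk is due to Ahmadi-Javid [1], and Hau et al. [10] use its reduction to entropic recursions for planning.

## 3 Mandates and residual certificates

### 3.1 Terminal mandates

We use the market of [18], with $T$ dates and $K$ exogenous regimes. Given the past, $(R_t,Z_{t+1})$ has a finitely supported law depending only on $t$ and $Z_t$. Actions lie in a compact convex set $C\subset\mathbb R^d$. Deterministic interest factors are absorbed into returns, so action $v$ contributes $Y_t(v)=R_t^\top v$ to terminal wealth. For a policy $u$, write
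$$Y_t=Y_t(u_t(Z_t)),\qquad G_t=\sum_{s=t}^{T-1}Y_s,\qquad Z'=Z_{t+1}.$$

A *mandate* is a real function $U$ of finitely supported laws, also written $U(X)$, with three properties.

- **(M1)** $U(0)=0$ and $U(X+x)=U(X)+x$ for constants $x$.
- **(M2)** $U$ is concave in $X$ on every finite probability space.
- **(M3)** For each $n$, $U(\sum_{i\le n}p_i\delta_{x_i})$ is continuous in $x\in\mathbb R^n$ and in $p$ on the closed simplex, jointly.

A mandate is *coherent* if it is also monotone and positively homogeneous. The one-step criterion and deviation gain in cell $(t,z)$ are
$$J_t(v)=U\big(Y_t(v)+G_{t+1}\mid Z_t=z\big),\qquad \mathcal E_t(z)=\max_{v\in C}J_t(v)-J_t(u_t(z)).$$
By (M1), current wealth is irrelevant. The policy is an *equilibrium* if every $\mathcal E_t(z)$ is zero.

### 3.2 Width and order

A critic of *width* $m$ is a sequence $c_0,\dots,c_{T-1}\in\mathbb R^m$, with $c_T=0$. One number per regime corresponds to $m=K$.

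**Definition.** Fix $K$, $T$ and $\alpha\in(0,1]$. A *certificate of width $m$ and exponent $\alpha$* specifies, for each bound $B$, nonnegative residuals $r_t(c_t,c_{t+1})$ with the following properties in every market with $|Y_t(v)|\le B$.

1. *Locality.* The function $r_t$ depends on the market and policy only through $C$, $u_t$ and the date-$t$ conditional laws. It is locally $\alpha$-Hölder in $(c_t,c_{t+1})$.
2. *Soundness.* Every policy and critic satisfy
$$\max_{t,z}\sqrt{\mathcal E_t(z)}\le\sum_t r_t(c_t,c_{t+1}).\tag{1}$$
3. *Completeness.* For every equilibrium, some critic makes all residuals zero.

We call the certificate *Lipschitz* when $\alpha=1$. No continuity or measurability is required of the choice of critic. The Hölder condition excludes space-filling curves, through which one number could encode a whole probability vector.

Let $\chi$ be a real polynomial of degree $k+1$ with a root of multiplicity $n_0\ge1$ at zero. The solutions of $\chi(d/dx)\phi=0$ form a space $V$ of exponential polynomials, with a basis $1,\phi_1,\dots,\phi_k$. The *order* $k(U)$ is the least $k$ for which
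$$U(X)=\beta\,\mathbb E X^{n_0}+\Psi\big(\mathbb E\phi_1(X),\dots,\mathbb E\phi_k(X)\big)\tag{2}$$
for some such $\chi$, some $\beta\in\mathbb R$ and some function $\Psi$. If there is no such representation, $k(U)=\infty$. The first term of Eq. (2) is not counted in the order. Mean–variance has order one, with $V=\operatorname{span}\{1,x\}$ and $n_0=2$.

## 4 Certifying with one number per regime

For $\varphi\ge0$ and $\gamma\ne0$, define
$$U_{\varphi,\gamma}(X)=\mathbb EX-\frac{2\varphi}{\gamma^2}\log\mathbb E e^{-\gamma(X-\mathbb EX)},\qquad U_{\varphi,0}(X)=\mathbb EX-\varphi\operatorname{Var}X.\tag{3}$$
These are mandates. Put $\mathrm{CE}_\gamma(X)=-\gamma^{-1}\log\mathbb Ee^{-\gamma X}$ and $\mathrm{CE}_0=\mathbb E$. For $\gamma\neq0$,
$$U_{\varphi,\gamma}=(1-w)\mathbb E+w\,\mathrm{CE}_\gamma,\qquad w=2\varphi/\gamma.$$
The continuation value $a_t(z)=\mathrm{CE}_\gamma(G_t\mid Z_t=z)$ satisfies
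$$a_t=\mathcal T_ta_{t+1},\qquad \mathcal T_tf(z)=\mathrm{CE}_\gamma\big(Y_t+f(Z')\mid Z_t=z\big).$$
Since $G_{t+1}$ is independent of $R_t$ given $Z'$,
$$J_t(v)=U_{\varphi,\gamma}\big(Y_t(v)+a_{t+1}(Z')\big)+\mathrm{const}.\tag{4}$$

For a scalar critic $c$, let $\mathcal E_t^c(z)$ be the deviation gain computed from Eq. (4) with $c_{t+1}$ in place of $a_{t+1}$. Write $\operatorname{sp}f=\max f-\min f$ and set
$$e_t=c_t-\mathcal T_tc_{t+1},\qquad S_T=0,\qquad S_t=\operatorname{sp}e_t+\rho_tS_{t+1}.$$
Here $\rho_t\le1$ is the supremum of the Dobrushin coefficients of the stochastic matrices
$$P_t^f(z,j)\propto\mathbb E\big[e^{-\gamma(Y_t+f(j))}\mathbf 1_{Z'=j}\mid Z_t=z\big]$$
over $f$ with $\operatorname{sp}(f-c_{t+1})\le S_{t+1}$. For $\gamma=0$ it is the coefficient used in [18].

**Theorem 1.** *For every mandate in Eq. (3), every policy and every critic,*
$$\Big|\sqrt{\mathcal E_t(z)}-\sqrt{\mathcal E^c_t(z)}\Big|\le\frac{\sqrt\varphi}{2}S_{t+1}.\tag{5}$$
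*The constant is optimal for every $\gamma$. The residuals $r_t=\max_z\sqrt{\mathcal E_t^c(z)}+\frac{\sqrt\varphi}2\operatorname{sp}e_t$ form a Lipschitz certificate of width $K$.*

*Proof.* The Jacobian of $\mathcal T_t$ at $f$ is $P_t^f$. Integrating along the segment from $a_{t+1}$ to $c_{t+1}$ gives $\operatorname{sp}(c_t-a_t)\le S_t$ by backward induction.

Fix a cell and $v\in C$. Put
$$X=Y_t+c_{t+1}(Z'),\quad X'=Y_t(v)+c_{t+1}(Z'),\quad D=(a_{t+1}-c_{t+1})(Z'),$$
and let $\kappa=\varphi(\operatorname{sp}D)^2/4$. The second derivative of $F(s)=U(X+sD)$ is $-2\varphi$ times the variance of $D$ under a tilted law. Hence
$$F(s)\ge F(0)+sF'(0)-\kappa s^2.\tag{6}$$
For $0<\lambda<1$,
$$(1-\lambda)X+\lambda X'=\lambda(X'+D)+(1-\lambda)\Big(X-\frac{\lambda}{1-\lambda}D\Big).$$
The left side comes from a feasible action, so its value is at most $F(0)+\mathcal E^c$. Concavity and Eq. (6) give
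$$U(X'+D)\le F(0)+F'(0)+\frac{\mathcal E^c}{\lambda}+\frac{\kappa\lambda}{1-\lambda}\le F(1)+\frac{\mathcal E^c}\lambda+\frac\kappa{1-\lambda}.$$
Maximising over $v$ and minimising over $\lambda$ yields $\sqrt{\mathcal E}\le\sqrt{\mathcal E^c}+\sqrt\kappa$. This argument applies to any two functions of the regime, in either order. It therefore proves both Eq. (5) and the Lipschitz continuity of $\sqrt{\mathcal E^c}$ in $c$. Soundness follows from $\rho_t\le1$, and $c=a$ gives completeness.

For optimality, take two dates and $C=[0,1]$. The first return is a fair sign that also determines the next regime. The policy first holds zero, and its final gain is $-\epsilon$ times that sign. With $c=0$ we have $\mathcal E_0^c=0$ and $S_1=2\epsilon$. Holding $\epsilon$ removes all risk, so $\mathcal E_0=\varphi\epsilon^2+O(\epsilon^4)$. ∎

## 5 A lower bound for every certificate

### 5.1 Changes that no decision detects

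Let $\mathcal M_0$ be the space of finitely supported signed measures of total mass zero. Call $\sigma\in\mathcal M_0$ *neutral* if there is a slope $\ell(\sigma)$ such that
$$U(\zeta+h\,\delta_x*\sigma)-U(\zeta)=h\,\ell(\sigma)\tag{7}$$
whenever $x,h\in\mathbb R$ and both arguments are laws. Let $\mathcal N$ be the set of neutral measures.

We use the following *local test*. Fix a finite set $F\supseteq\operatorname{supp}\sigma$. It suffices to verify Eq. (7) for every $x$, every $\zeta$ charging all of $x+F$, and all sufficiently small $h>0$. Indeed, along a segment of such laws in direction $\delta_x*\sigma$, the mandate is continuous with constant right derivative, and so is affine. For a general segment, mix both endpoints with the uniform law on $x+F$ and let its weight tend to zero.

**Lemma 1.** *The set $\mathcal N$ is a translation-invariant linear space, and $\dim(\mathcal M_0/\mathcal N)=k(U)$. If this is finite, Eq. (2) holds with $V$ equal to the space of functions annihilating $\mathcal N$.*

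Section 8 gives the proof.

A *probe* is a tuple $\omega=(p,\nu,\eta,y)$, where $0<p<1$, $\nu$ and $\eta$ are laws, and $y\in\mathbb R$. With probability $p$, a return $R\sim\nu$ is followed by an independent continuation gain $G\sim\mu$. Otherwise $R\sim\eta$ and $G=0$. Define
$$f_\mu(v)=U(vR+G),\qquad g_\omega(\mu)=\arg\max_{0\le v\le1}\big\{f_\mu(v)-\tfrac12(v-y)^2\big\}.$$
The maximiser is unique. By (M3), it is continuous in the probabilities of $\mu$.

**Lemma 2.** *(a) Add the constant premium $y-g_\omega(\mu)$ to $R$. Then the position $g_\omega(\mu)$ is optimal in $[0,1]$ under continuation $\mu$. Under continuation $\mu'$, its deviation gain is at least $(g_\omega(\mu)-g_\omega(\mu'))^2$.*

*(b) If $g_\omega(\mu)=g_\omega(\mu')$ for every probe, then $\mu-\mu'\in\mathcal N$.*

*Proof.* (a) Write $g=g_\omega(\mu)$ and $g'=g_\omega(\mu')$. By (M1), the criterion with the premium is $f_\mu(v)+(y-g)v$. It is concave and has the same first-order condition at $g$ as the problem defining $g$. Applying this to $\mu'$ gives $f_{\mu'}(g')-f_{\mu'}(g)\ge-(y-g')(g'-g)$. Adding $(y-g)(g'-g)$ proves the bound.

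(b) Fix $p,\nu,\eta$. If $s$ is a supergradient of $f_\mu$ at $v\in(0,1)$, the choice $y=v-s$ gives $g=g'=v$. Thus $s$ is also a supergradient of $f_{\mu'}$ at $v$, and $f_\mu-f_{\mu'}$ is constant on $[0,1]$. Comparing its endpoint values gives
$$U\big(p\,\nu*\mu+(1-p)\eta\big)-U\big(p\,\nu*\mu'+(1-p)\eta\big)=\Delta(p),\tag{8}$$
where $\Delta$ is continuous and does not depend on $\nu$ or $\eta$.

Take $\nu=\delta_0$ and replace mass $p+p'$ of $\mu'$ by $\mu$ in two stages. Since $\eta$ is arbitrary, $\Delta(p+p')=\Delta(p)+\Delta(p')$ for $p+p'<1$. Hence $\Delta(p)=\ell p$ for some $\ell$.

Any law charging $x+\operatorname{supp}\mu'$ can be written as $h\,\delta_x*\mu'+(1-h)\eta$ for small $h>0$. Equation (8) with $\nu=\delta_x$ now verifies the local test. ∎

### 5.2 Selecting and splicing probes

Each probe will occupy one date, so we need to control how many are used.

**Lemma 3.** *If a family of continuous real functions separates the points of $I=[-1,1]^n$, then some $n$ of them map $I$ onto a set of positive Lebesgue measure in $\mathbb R^n$.*

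*Proof.* Let $I_i^\pm$ be the pairs of opposite faces. By compactness, there are finitely many members $g=(g_1,\dots,g_q)$, with $q\ge n$ and repetitions allowed, and an $\epsilon>0$ such that $g(I_i^-)$ and $g(I_i^+)$ are at sup-distance at least $3\epsilon$ for every $i$.

Suppose that every projection of $g(I)$ onto $n$ coordinates is null. For almost every $b\in\mathbb R^q$, no point of $g(I)$ then has $n$ coordinates lying in their respective grids $b_j+\epsilon\mathbb Z$. Fix such a $b$. By compactness, the same holds for small neighbourhoods of these grids.

Compose each $g_j$ with a continuous function that moves points by at most $\epsilon$ and is constant on each gap between those neighbourhoods. The resulting map $\tilde g$ takes values in countably many affine planes of dimension $n-1$. Images of opposite faces remain at distance at least $\epsilon$.

Define a Lipschitz map $H:\mathbb R^q\to\mathbb R^n$ by $H_i(x)=\operatorname{dist}(x,\tilde g(I_i^-))$. Then $H(\tilde g(I))$ is null. However, $H_i\circ\tilde g$ is zero on $I_i^-$ and at least $\epsilon$ on $I_i^+$. The Poincaré–Miranda theorem implies that $H(\tilde g(I))\supseteq[0,\epsilon]^n$, a contradiction. ∎

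**Theorem 2.** *Let $K\ge3$. Every certificate of exponent $\alpha$ for $U$ has width*
$$m\ge\alpha\min\{T-1,\ (K-2)\,k(U)\}.\tag{9}$$
*This holds even if the certificate is required only for one asset and $C=[0,1]$.*

*Proof.* Let $n$ be the minimum in Eq. (9), and assume $n\ge1$.

*Continuation laws.* By Lemma 1, there is a finite-dimensional $W\subset\mathcal M_0$ with $W\cap\mathcal N=\{0\}$ and $(K-2)\dim W\ge n$. Choose an injective linear map $\xi\mapsto(\sigma_j(\xi))_j$ from $\mathbb R^n$ into $W^{K-2}$, and a law $\mu_0$ charging every atom used by $W$. After rescaling the map,
$$\mu_j(\xi)=\mu_0+\sigma_j(\xi),\qquad j=1,\dots,K-2,$$
are laws for all $\xi\in I$.

Translating $G$ by $x$ increases $U(2G)-U(G)$ by $x$. We may therefore translate $\mu_0$ and $W$ so that $U(2G)\ge U(G)$ for every $G\sim\mu_j(\xi)$. This preserves $W\cap\mathcal N=\{0\}$. By concavity, $v=1$ then maximises $U(vG)$ on $[0,1]$.

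By Lemma 2(b), the functions $\xi\mapsto g_\omega(\mu_j(\xi))$ separate the points of $I$. Lemma 3 selects pairs $(\omega_t,j_t)$, $0\le t<n$, such that
$$g(\xi)=\big(g_{\omega_t}(\mu_{j_t}(\xi))\big)_{t<n}$$
has an image of positive measure.

*Equilibria.* For each $\xi$, build a market with regimes $0,1,\dots,K-2$ and $\star$.

- At date $T-1$, regime $j\in\{1,\dots,K-2\}$ has return law $\mu_j(\xi)$, and the policy holds one unit.
- At date $t<n$, regime $\star$ implements probe $\omega_t$, with its two branches leading to regimes $j_t$ and $0$. The premium and position are those of Lemma 2(a) for $\mu_{j_t}(\xi)$.
- In every other cell, the regime does not change, the return is a fair sign, and the policy holds zero.

In cells of the last kind, the criterion is even and concave in the position, so zero is optimal. The policy is therefore an equilibrium. All these markets share one bound $B$. Completeness supplies a critic $c(\xi)$ with zero residuals. Put $b(\xi)=c_{T-1}(\xi)\in\mathbb R^m$.

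*Splicing.* Combine the policy, the critic and the first $T-1$ dates of market $\xi$ with the last date of market $\xi'$. By locality, only the last residual can be nonzero. Write $r^{\xi'}$ for that residual as a function of $c_{T-1}$. Lemma 2(a) and soundness give
$$\|g(\xi)-g(\xi')\|_\infty\le r^{\xi'}(b(\xi)),\qquad\text{while}\qquad r^{\xi'}(b(\xi'))=0.\tag{10}$$

For an integer $L$, let $I_L$ contain those $\xi$ for which $\|b(\xi)\|\le L$ and $r^\xi$ has Hölder constant at most $L$ on the closed ball of radius $L$. These sets cover $I$. On $I_L$, Eq. (10) gives
$$\|g(\xi)-g(\xi')\|_\infty\le L\|b(\xi)-b(\xi')\|^\alpha.$$
Thus $g(I_L)$ is an $\alpha$-Hölder image of a subset of $\mathbb R^m$, and has Hausdorff dimension at most $m/\alpha$. The countable union $g(I)$ has dimension $n$, so $n\le m/\alpha$. ∎

## 6 Results

### 6.1 Scalar critics

**Theorem 3.** *For a mandate $U$, the following are equivalent:*

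1. *$U$ has a Lipschitz certificate of width $K$ for every $K$ and $T$.*
2. *$U$ has such a certificate for $K=5$ and $T=7$.*
3. *$U=U_{\varphi,\gamma}$ for some $\varphi\ge0$ and $\gamma\in\mathbb R$.*

*Proof.* Theorem 1 shows that statement 3 implies statement 1, which implies statement 2. Under statement 2, Theorem 2 gives $5\ge\min\{6,3k(U)\}$, so $k(U)\le1$.

Order zero and $U(x)=x$ give the mean. At order one, $\chi(s)$ is a multiple of $s^2$ or of $s(s+\gamma)$ with real $\gamma\ne0$. In the first case,
$$U(X)=\beta\,\mathbb EX^2+\Psi(\mathbb EX).$$
Constant payoffs force $\Psi(x)=x-\beta x^2$, so $U=\mathbb E+\beta\operatorname{Var}$. In the second case,
$$U(X)=\beta\,\mathbb EX+\Psi(\mathbb Ee^{-\gamma X}).$$
Constant payoffs force $\Psi(e^{-\gamma x})=(1-\beta)x$, so $U=\beta\mathbb E+(1-\beta)\mathrm{CE}_\gamma$.

Both cases have the form of Eq. (3). Concavity gives a fair sign a nonpositive value, which forces $\varphi\ge0$. ∎

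### 6.2 Bounded width or linear growth

**Theorem 4.** *Fix $K\ge3$.*

*(a) If $1\le k=k(U)<\infty$, then $U$ has a certificate of width $Kk$ and exponent $1/(2k)$ at every horizon.*

*(b) If $k(U)=\infty$, every certificate of exponent $\alpha$ has width at least $\alpha(T-1)$.*

*Consequently, certificates with a common exponent and width $o(T)$ exist if and only if $U$ has the form of Eq. (2). In that case bounded width suffices.*

*Proof.* Section 9 proves (a), and Theorem 2 gives (b). Order zero is the mean, which Theorem 1 covers. ∎

The coefficient $k(U)$ in Eq. (9) cannot be increased at any finite order. Let $U$ be the average of $k$ mandates $U_{\varphi,\gamma_i}$, with $\varphi>0$ and distinct $\gamma_i>0$. Use one critic for each $\gamma_i$. The proof of Theorem 1 applies to the vector of critics, with $\kappa=\frac{\varphi}{4k}\sum_i(\operatorname{sp}D_i)^2$. It gives a Lipschitz certificate of width $Kk$.

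This mandate has order at most $k$ by Eq. (2). Conversely, differentiate Eq. (7) in $h$ and let the probabilities of $\zeta$ concentrate at zero. For neutral $\sigma$, this shows that
$$\sum_i\gamma_i^{-2}e^{-\gamma_ix}\int e^{-\gamma_iy}\,d\sigma(y)$$
is constant in $x$. All $k$ integrals therefore vanish, and Lemma 1 gives $k(U)=k$.

### 6.3 Coherent risk measures

For $b>0$ and $0<\tau<1$, the mandates associated with entropic and conditional value-at-risk are
$$\mathrm{EVaR}_b(X)=\min_{\mathrm{KL}(Q\|P)\le b}\mathbb E_QX,\qquad \mathrm{CVaR}_\tau(X)=\frac1\tau\int_0^\tau F_X^{-1}(s)\,ds,$$
where $P$ is the underlying probability.

**Theorem 5.** *(a) Every coherent mandate other than the mean has infinite order. For $K\ge3$, it therefore needs width at least $\alpha(T-1)$.*

*(b) $\mathrm{EVaR}_b$ has a certificate of exponent $1/2$ and width $KT(3K+1)$. For fixed $K\geq3$, its least width at this exponent is $\Theta(T)$.*

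*(c) $\mathrm{CVaR}_\tau$ has no certificate of finite width at any exponent, even for $K=T=2$. Markets with $d$ assets already require width $\alpha d$.*

*Proof.* (a) Suppose that the order is finite. Positive homogeneity makes $\mathcal N$, and hence $V$, invariant under positive dilations. The finite set of roots of $\chi$ is then invariant under positive scaling, so zero is its only root. Thus $U$ is a function $\Psi_0$ of the first $j$ moments, for some least $j$.

Suppose $j\ge2$. Let $X$ have more than $j$ atoms and moment vector $M$. By Vandermonde invertibility, varying its probabilities reaches a neighbourhood of $M$ through an affine right inverse. Hence $\Psi_0$ is continuous near $M$.

Take an independent partition $A_1,\dots,A_N$ into equally likely events, and put $L=(\epsilon N)^{1/j}$. The payoffs $X+L\mathbf 1_{A_i}$ share one law, and their average is $X+L/N$. Monotonicity and concavity give
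$$U(X)\le U(X+L\mathbf 1_{A_1})\le U(X)+L/N.$$
As $N\to\infty$, the last term tends to zero and the middle moment vector tends to $M+\epsilon e_j$, where $e_j$ is the last coordinate vector. Therefore $\Psi_0(M+\epsilon e_j)=\Psi_0(M)$ for small $\epsilon>0$.

Consider two laws with the same first $j-1$ moments and a common support of more than $j$ points. Along the segment joining them, oriented so that the $j$th moment does not decrease, $U$ has zero right derivative. The two laws thus have equal value. Mixing and (M3) remove the condition on supports. This contradicts the minimality of $j$. Hence $U$ depends only on the mean, and equals it by (M1).

(b) Section 10 constructs the certificate. The lower bound is part (a).

(c) Take $C=[0,1]^d$ and $0<p<\min\{\tau,1-\tau\}$. At the last date, the first asset in regime 1 returns $G\in\{0,1/d,\dots,1\}$, and all other returns are zero. Holding one unit of that asset is optimal.

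At the first date, each outcome $i=1,\dots,d$ has probability $p/d$ and leads to regime 1. The remaining outcome leads to regime 0. Asset $i$ returns a constant $\pi_i$, less one if outcome $i$ occurs. The $\tau$-quantile of the total gain is $\pi^\top v$, so
$$J_0(v)=\pi^\top v-\frac p{d\tau}\sum_i\mathbb E(v_i-G)_+.$$
Set $v_i=(i-\frac12)/d$, $F_i=P(G<v_i)$ and $\pi_i=pF_i/(d\tau)$. This is an equilibrium.

If the last date is replaced by one with distribution vector $F'$, moving $v_i$ by $1/(2d)$ in the better direction gains $p|F_i-F_i'|/(2d^2\tau)$. Since $|F_i-F'_i|\le1$, Eq. (10) holds with $g$ equal to a fixed positive multiple of $F$. The vectors $F$ cover an open subset of $\mathbb R^d$, so the splicing argument gives $m\ge\alpha d$. ∎

## 7 Financial interpretation and validation

Table 1 shows how the choice of mandate determines the evidence that a learner must submit.

**Table 1: Order and certificate width, for fixed $K\ge3$.**

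| Mandate | Order | Width |
|---|---|---|
| Mean–variance or mean–entropic, $\varphi>0$ | 1 | $K$ suffices, with Eq. (5) |
| Mean minus standard deviation | 2 | $2K$ suffices |
| Average of $k$ distinct entropic criteria | $k$ | $Kk$ suffices |
| Entropic value-at-risk | $\infty$ | $\Theta(T)$ at exponent $1/2$ |
| Conditional value-at-risk | $\infty$ | No finite width |

The second row uses $V=\operatorname{span}\{1,x,x^2\}$. Its order exceeds one because it is not of the form in Eq. (3).

**A worked choice of mandate.** Take $\varphi=1$ and a payoff equal to 0 or 4 with equal probabilities. Mean–variance values it at $-2$, below cash. The mandate $U_{1,4}$ has the same second-order penalty on small risks but values this payoff at about $1.087$.

In general, the marginal weight of an outcome under $U_{\varphi,\gamma}$ is $1-w+we^{-\gamma X}/\mathbb Ee^{-\gamma X}$. For $\varphi>0$, the mandate is therefore monotone exactly when $\gamma\ge2\varphi$. An investor can obtain monotonicity while keeping the scalar critic, its invariance under state-constant offsets, and the constant in Eq. (5). Theorem 3 shows that no mandate outside this family keeps a scalar Lipschitz certificate.

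**Scope of the results.** Certificates here use exact one-period laws, so sampling error is a separate question. The lower bounds use time-varying markets with position limits. As in [18], equilibrium is required in every cell, including cells not reached from a particular initial state. The bounds extend to every larger class of markets, but a restricted parametric class may admit smaller critics. For a general mandate of order $k\ge2$, we do not determine the best Hölder exponent at width $Kk$.

## 8 Structure of neutral directions

This section proves Lemma 1.

*Linearity.* By definition, $\mathcal N$ is closed under scalar multiplication and translation, and translation preserves $\ell$. Taking two small steps in succession verifies the local test for a sum. Thus $\mathcal N$ is a linear space and $\ell$ is linear.

*Closedness.* Suppose that $\sigma_n=\sum_{i\le q}w_{ni}\delta_{y_{ni}}$ are neutral, with $w_{ni}\to w_i$ and $y_{ni}\to y_i$. Given $\zeta$ charging every $x+y_i$, form $\zeta_n$ by moving a fixed small mass from each $x+y_i$ to $x+y_{ni}$. For small $h>0$, Eq. (7) holds for $(\zeta_n,\sigma_n)$, and its left side converges by (M3). Hence $\ell(\sigma_n)$ converges. By the local test, $\sum_iw_i\delta_{y_i}$ is neutral with the limiting slope.

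*A representation bounds the codimension.* Suppose Eq. (2) holds and $\sigma$ annihilates $V$. Its translates also annihilate $V$, so they leave the arguments of $\Psi$ unchanged. Since $V$ contains all polynomials of degree below $n_0$, the integral $\int(x+y)^{n_0}d\sigma(y)$ does not depend on $x$. Thus $\sigma$ is neutral, and $\dim(\mathcal M_0/\mathcal N)\le k(U)$.

*Finite codimension gives a representation.* Suppose $\dim(\mathcal M_0/\mathcal N)=k<\infty$. Choose point masses $\delta_{x_0},\dots,\delta_{x_k}$ that form a basis of all finitely supported signed measures modulo $\mathcal N$. Define functions $\psi_i$ and $f$ by
$$\sigma_x=\delta_x-\sum_{i=0}^k\psi_i(x)\delta_{x_i}\in\mathcal N,\qquad f(x)=\ell(\sigma_x).$$
The space $V=\operatorname{span}\{\psi_i\}$ has dimension $k+1$, and $V$ and $\mathcal N$ are each other's annihilators. In particular, $V$ is translation-invariant and contains the constants. For neutral $\sigma$ we have $\sum_x\sigma(\{x\})\sigma_x=\sigma$, so
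$$\ell(\sigma)=\int f\,d\sigma.\tag{11}$$

To prove continuity, let $y_n\to x$. If $\|\psi(y_n)\|\to\infty$ along a subsequence, divide $\sigma_{y_n}$ by that norm and pass to a further subsequence. Closedness then puts a nonzero combination of the $\delta_{x_i}$ in $\mathcal N$, which is impossible. So $\psi(y_n)$ is bounded. Closedness and uniqueness of coordinates identify every limit point with $\psi(x)$, and also give $f(y_n)\to f(x)$.

We now use the theorem of Anselone and Korevaar [2]: a finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ is the solution space of a homogeneous linear differential equation with constant coefficients. Hence $V=\ker\chi(d/dx)$, with $\chi$ real, $\deg\chi=k+1$ and $\chi(0)=0$.

Translation invariance of $\ell$ and Eq. (11) give $f(\cdot+y)-f\in V$ for every $y$. The same theorem, applied to $V+\mathbb Rf$, shows that $f$ is smooth. Difference quotients then give $f'\in V$. So $f$ solves the equation with characteristic polynomial $s\chi(s)$, and $f\in\beta x^{n_0}+V$ for some $\beta$.

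If two laws give equal integrals to all functions in $V$, their difference is neutral. Equations (7) and (11) show that $U(X)-\beta\,\mathbb EX^{n_0}$ takes the same value at both. This is Eq. (2), and so $k(U)\le k$. ∎

## 9 Certificates at finite order

This section proves Theorem 4(a). Write $\phi=(\phi_1,\dots,\phi_k)$, normalised by $\phi(0)=0$, and $\phi[\mu]=\int\phi\,d\mu$. We first show that $\Psi$ is automatically $1/k$-Hölder on the moment vectors of laws supported in any fixed compact interval.

By Carathéodory's theorem, each such vector comes from a law with at most $k+1$ atoms in that interval. By (M3), $\Psi$ is bounded on these vectors, and so $U$ is bounded on these laws. A concave function bounded on a ball is Lipschitz on any smaller concentric ball. Thus $U(X)$ and $\Psi(\mathbb E\phi(X))$ are Lipschitz in the sup-norm on bounded sets, uniformly over finite probability spaces.

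Let $\epsilon=\|\phi[\mu]-\phi[\mu']\|$ be small and positive. We may assume that $\mu$ has an atom $x$ of mass at least $1/(k+1)$. Let $\upsilon$ be uniform on $\{0,h,\dots,kh\}$. As $h\to0$, the divided differences of $(1,\phi)$ on $x,x+h,\dots,x+kh$ converge to its Wronskian matrix, up to factorials. That matrix is invertible, and convergence is uniform for bounded $x$.

For small $h$, there is therefore a signed measure $\sigma$ on these points, with total mass zero and weights $O(\epsilon h^{-k})$, such that
$$\phi[\mu*\upsilon+\sigma]=\phi[\mu'*\upsilon].$$
Choose $h$ to be a large enough multiple of $\epsilon^{1/k}$ that these weights are at most $(k+1)^{-2}$ in absolute value. Then $\mu*\upsilon+\sigma$ is obtained from $\mu$ by adding noise in $[0,kh]$, with the noise law altered only at $x$. The sup-norm bound, applied to both $\mu$ and $\mu'$, gives
$$|\Psi(\phi[\mu])-\Psi(\phi[\mu'])|=O(h)=O(\epsilon^{1/k}).$$
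Boundedness covers larger $\epsilon$.

Now let $\lambda=(\lambda_j)_j$ be any table of continuation laws on $[-TB,TB]$. Let $E_t(\lambda)$ be the resulting value of $\max_z\sqrt{\mathcal E_t(z)}$, which uses only date-$t$ data. By translation invariance of $V$ and the binomial formula, both
$$\mathbb E\phi(Y_t(v)+G)\qquad\text{and}\qquad\mathbb E(Y_t(v)+G)^{n_0}-\mathbb EG^{n_0}$$
are affine in $\phi[\lambda]$, with coefficients bounded in terms of $B$. The term $\mathbb EG^{n_0}$ cancels from deviation gains. Hence, with $\alpha=1/(2k)$,
$$|E_t(\lambda)-E_t(\lambda')|\le A_1\|\phi[\lambda]-\phi[\lambda']\|^\alpha.\tag{12}$$

The true critic $a_t=\mathbb E[\phi(G_t)\mid Z_t]$ obeys an affine recursion $a_t=\mathcal A_ta_{t+1}$, whose coefficients use only date-$t$ data and are bounded in terms of $B$. Define
$$r_t=\inf_\lambda\big\{E_t(\lambda)+A_1\|\phi[\lambda]-c_{t+1}\|^\alpha\big\}+A_2\|c_t-\mathcal A_tc_{t+1}\|^\alpha.$$
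These residuals are local and $\alpha$-Hölder. They vanish at an equilibrium when $c=a$.

By Eq. (12), the true value of $\max_z\sqrt{\mathcal E_t(z)}$ is at most the infimum above plus $A_1\|c_{t+1}-a_{t+1}\|^\alpha$. Iterating the recursion bounds this last term by a constant times $\sum_{s>t}\|c_s-\mathcal A_sc_{s+1}\|^\alpha$. A sufficiently large $A_2$, depending only on $U,K,T,B$, gives soundness. ∎

## 10 A certificate for entropic value-at-risk

This section proves Theorem 5(b). All laws $Q$ and $q$ below are absolutely continuous with respect to the market law, and $\mathrm{KL}$ denotes relative entropy with respect to it. Property (M3) follows from lower semicontinuity of relative entropy and strict feasibility of $Q=P$. Lagrange duality gives
$$\mathrm{EVaR}_b(X)=\max_{\theta\ge0}\{L_\theta(X)-b\theta\},\qquad L_\theta(X)=\min_Q\{\mathbb E_QX+\theta\,\mathrm{KL}(Q)\}.$$
Here $L_\theta=\mathrm{CE}_{1/\theta}$ for $\theta>0$, and $L_0$ is the minimum. Both satisfy the tower property.

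We certify one cell $(t,z)$ with $3K+1$ numbers per date, and concatenate the $KT$ blocks. At date $s$, the block holds a multiplier $\theta_s$, read through its positive part, and three functions $l_s,n_s,\kappa_s$ of the regime. They represent an entropic value, an expected gain under a stress law, and the remaining entropy of that law.

For $s>t$, with $q$ ranging over one-period laws from regime $j$, put
$$\begin{aligned}\epsilon_s={}&(\theta_{s+1}-\theta_s)_++\max_j\big|l_s(j)-L_{\theta_s}(Y_s+l_{s+1}(Z')\mid j)\big|\\&+\max_j\min_q\Big\{\big|n_s(j)-\mathbb E_q[Y_s+n_{s+1}(Z')]\big|+\big|\kappa_s(j)-\mathrm{KL}(q)-\mathbb E_q\kappa_{s+1}(Z')\big|\Big\}.\end{aligned}$$
In the audited cell, let $\Lambda=L_{\theta_t}(Y_t+l_{t+1}(Z')\mid z)-b\theta_t$ and
$$\begin{aligned}\epsilon_t=(\theta_{t+1}-\theta_t)_++\min_q\Big\{&\big(\mathrm{KL}(q)+\mathbb E_q\kappa_{t+1}(Z')-b\big)_+\\&+\big(\max_{v\in C}\mathbb E_q[Y_t(v)+n_{t+1}(Z')]-\Lambda\big)_+\Big\}.\end{aligned}$$
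Relative entropy is bounded for each fixed finite one-period law. Each $\epsilon_s$ is therefore Lipschitz in the critic.

*Soundness.* Let $\epsilon=\sum_{s\ge t}\epsilon_s$, so that $\max_{s\geq t}\theta_s\le\theta_t+\epsilon$. Take any path law $Q$ with $\mathrm{KL}(Q)\le b$. Apply the definition of $L_{\theta_s}$ to its conditional one-period laws and sum over $s$. The chain rule for relative entropy gives $\mathbb E_QG_t\ge\Lambda-(1+b)\epsilon$. The same lower bound therefore holds for $J_t(u_t(z))$.

The minimising laws $q$ define a Markov path law $Q$ with
$$\mathrm{KL}(Q)\le b+\epsilon,\qquad \mathbb E_Q[Y_t(v)+G_{t+1}]\le\Lambda+\epsilon\quad\text{for every }v\in C.$$
Mixing in $P$ with weight $\epsilon/(b+\epsilon)$ makes this law feasible, and changes each expectation by at most $2TB\epsilon/b$. Hence
$$\mathcal E_t(z)\le A\epsilon,\qquad A=2+b+2TB/b.$$
Taking $r_s$ to be the sum of $\sqrt{A\epsilon_s}$ over the blocks with $t\le s$ gives Eq. (1) with exponent $1/2$.

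*Completeness.* If $u_t(z)$ is optimal, the minimax theorem supplies a feasible $Q$ with
$$\max_{v\in C}\mathbb E_Q[Y_t(v)+G_{t+1}]=J_t(u_t(z)).$$
Replace $Q$ by the Markov law with the same marginals of $(Z_s,R_s,Z_{s+1})$, using market kernels in unvisited cells. This preserves expected gains and, by convexity, does not increase relative entropy.

Let $n_s$ and $\kappa_s$ be its remaining expected gain and entropy. For $t\le s<T$, let $\theta_s$ equal an optimal multiplier $\theta$ for $G_t$, and set $l_s=L_\theta(G_s\mid Z_s)$. Then $\Lambda=J_t(u_t(z))$ and every $\epsilon_s$ is zero. ∎

## 11 Conclusion

The existence of a small residual certificate restricts the investment mandate. A scalar critic with Lipschitz residuals serves exactly the mean–variance and mean–entropic criteria, under one sharp bound. Critics of bounded size serve exactly the mandates in Eq. (2). Every other mandate, including each coherent risk measure apart from the mean, requires a critic that grows at least linearly with the horizon.
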